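# Counting Query Answers over DL-Lite When Statistics Are Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Number restrictions let a DL-Lite knowledge base store statistics about missing records. Such numbers grow with the data, yet the known data complexity bounds for counting query answers treat them as constants. We study counting when the query and the form of the TBox are fixed, but the numbers in its at-least restrictions belong to the input. With binary numbers, deciding whether every model has at least $k$ matches is coNExpTime-complete for acyclic conjunctive queries, and 2ExpTime-complete for arbitrary ones. The first lower bound holds for one path query and one ABox. With unary numbers, the two problems are coNP-complete and ExpTime-complete. These lower bounds use neither disjointness nor role inclusions. For rooted queries, under either encoding, the problem is coNP-complete with arbitrary role inclusions, and in $\mathrm{TC}^0$ if roles generated by the TBox have no proper super-roles. We also prove that a five-atom path query is coNP-hard over a fixed TBox, which refutes a published tractability claim unless P = NP.

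## 1 Introduction

A data source often publishes how many records of some kind exist without publishing the records. When such sources are integrated in a Knowledge Base (KB), a count query must be answered by reasoning about elements that nobody has named.

Consider a KB with three statistics:

- the university has at least 600 students;
- each student takes at least 4 courses;
- each course is taken by at least 70 students.

How many matches of $\mathsf{takes}(x,z),\mathsf{takes}(y,z)$ must exist? A course of size $s$ contributes $s^2$ matches. The sizes are at least 70 and sum to at least 2400. The minimum is 169,420, attained with 20 courses of size 71 and 14 of size 70. So even a two-atom query poses a nonlinear optimization problem, over a structure much larger than its description.

Kostylev and Reutter [2015] introduced this *count semantics*, which takes the least number of matches over all models. Calvanese et al. [2020a] added number restrictions to express statistics, and asked how the shape of the query affects tractability. In their analysis, data complexity never exceeds coNP. They end by questioning that measure: it fixes the TBox, and with it the statistics, although these grow with the data.

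We carry out the analysis with the numbers as part of the input. The logics range from $\textit{DL-Lite}_{pos}^{\mathcal N^-}$ to $\textit{DL-Lite}_{core}^{\mathcal{HN}^-}$, so all number restrictions are lower bounds. Three classes of Conjunctive Queries (CQs) behave differently.

- **Acyclic CQs** are coNP-complete with unary numbers and coNExpTime-complete with binary numbers. In the latter reduction the query is a fixed path, the ABox is fixed, and only numbers vary.
- **Arbitrary CQs** are ExpTime-complete with unary numbers and 2ExpTime-complete with binary numbers. The hard query is a disjoint union of paths and cycles. It has no polynomial-time algorithm, unconditionally, even if no statistic exceeds the size of the data.
- **Rooted CQs** are coNP-complete with arbitrary role inclusions, under either encoding. With the restricted role inclusions of $\mathcal H^-$, they have a rewriting that is independent of the values of the numbers. Rewritability for this logic was left open by Calvanese et al. [2020a], even for fixed numbers.

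The path result is the central one. A path query has no cycle with which to compare two routes through a grid. We store coordinates in the *degrees* of anonymous elements, and compare them through sums of squares like the one in the example.

## 2 Preliminaries and Problem Specification

**KBs, DLs, Models.** We use the logics of Calvanese et al. [2020a]. A *role* $R$ is a role name $P$ or its inverse $P^-$. A *basic concept* $B$ is a concept name $A$ or $\exists R$, which abbreviates ${\ge_1}R$. A KB $\mathcal K=\langle\mathcal T,\mathcal A\rangle$ has a finite ABox $\mathcal A$ of ground atoms, and a finite TBox $\mathcal T$ of axioms
$$B\sqsubseteq A,\qquad B\sqsubseteq{\ge_n}R,\qquad B\sqsubseteq\neg B',\qquad R\sqsubseteq R'.$$
$\textit{DL-Lite}_{pos}$ has the first two forms, with $n=1$. The subscript *core* adds the third form, the superscript $\mathcal H$ adds the fourth, and $\mathcal N^-$ allows any $n\ge1$. The superscript $\mathcal H^-$ allows role inclusions, provided that no $R$ in an axiom $B\sqsubseteq{\ge_n}R$ is included in a different role. Here $R\sqsubseteq R'$ also counts as $R^-\sqsubseteq R'^-$.

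We write $\equiv$ for two inclusions. Models may be infinite, and individuals denote themselves. We write $\varepsilon(x,y)$ for the set of roles that hold of the pair $(x,y)$.

**Queries, Decision Problem.** All CQs are boolean, with answer variables replaced by constants. A *match* of $q$ in $\mathcal I$ is a constant-preserving homomorphism, and $\#q(\mathcal I)$ is the number of matches. The least value of $\#q$ over the models of $\mathcal K$ is $\mathsf{certCard}(q,\mathcal K)$. The problem $\mathrm{Count}_\ge$ asks whether $\mathsf{certCard}(q,\mathcal K)\ge k$, with $k$ in binary.

Calvanese et al. [2020a] ask for equality instead. Each reduction in Section 4 produces a $k$ such that all models have at least $k$ matches, and encodes its input in whether $k$ is attained. It therefore gives hardness of the equality version for a complexity class, and of $\mathrm{Count}_\ge$ (with $k+1$) for the complementary class.

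**Data Complexity.** A *skeleton* is a TBox in which numbers may be replaced by parameters. We fix a skeleton and a query. With *fixed numbers*, the parameters are fixed too and the input is $\mathcal A$ and $k$. With *unary* or *binary numbers*, the input also contains the parameter values in that encoding. Upper bounds hold for every skeleton and query of the stated kind, and lower bounds for some. We write $\nu\ge1$ for the largest number in $\mathcal T$, and $h\ge1$ for the number of variables of $q$.

**Query Shape.** The Gaifman graph of $q$ has the variables as vertices, and an edge (possibly a loop) between the arguments of each binary atom without constants. The query is *connected* or *acyclic* if this graph is, and *linear* if all degrees are at most 2. It is *rooted* if every component has a variable that shares an atom with a constant.

A word $p=R_1\cdots R_\ell$ of roles denotes the *path query* $R_1(x_0,x_1),\dots,R_\ell(x_{\ell-1},x_\ell)$, whose matches we call *$p$-walks*. We put $p^-=R_\ell^-\cdots R_1^-$. Path queries are connected, acyclic and linear.

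## 3 Related Work

With fixed numbers, counting is coNP-complete in data complexity [Kostylev and Reutter, 2015; Calvanese et al., 2020a; Bienvenu et al., 2020]. Over $\textit{DL-Lite}_{core}$ it is in $\mathrm{TC}^0$ for rooted queries [Bienvenu et al., 2020], building on Nikolaou et al. [2019], and for atomic queries [Bienvenu et al., 2021]. Calvanese et al. [2020a] rewrite rooted connected queries over $\textit{DL-Lite}_{core}^{\mathcal N^-}$. Their sequel [2020b] obtains a rewriting of size linear in the binary encoding of the numbers, and is the work closest to Section 5.

Bienvenu et al. [2022] prove coNExpTime- and 2ExpTime-completeness results for *combined* complexity, where the axioms and the query vary. In our lower bounds both are fixed, apart from the numbers. In graph theory, Gervens et al. [2026] show that realizing prescribed homomorphism counts is NExpTime-complete. There the patterns belong to the input, and several counts are prescribed exactly. We have a single fixed path, whose count is minimized.

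We use several known ideas. Testing forbidden patterns through a product of counts, and preserving the elements that occur in matches while rebuilding the rest of a model, both come from Kostylev and Reutter [2015]. Bienvenu et al. [2020; 2022] refine the second idea with local patterns, and relate counting to closed predicates. Forcing structure through sums of squares of homomorphism counts is familiar from graph limits [Lovász and Szegedy, 2011].

## 4 Tractability and Intractability

We begin with the upper bounds, which are proved in Appendix A.1.

**Proposition 1.** *For $\textit{DL-Lite}_{core}^{\mathcal{HN}^-}$, $\mathrm{Count}_\ge$ is*

1. *in coNP with unary numbers and in coNExpTime with binary numbers, for acyclic CQs;*
2. *in ExpTime with unary numbers and in 2ExpTime with binary numbers, for arbitrary CQs.*

All four bounds are tight.

### 4.1 Paths with Fixed Numbers

**Proposition 2.** *$\mathrm{Count}_\ge$ is coNP-hard for a fixed $\textit{DL-Lite}_{pos}$ TBox and a path query with five atoms.*

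*Proof.* Let
$$q=W^-M^-EMW,\qquad \mathcal T=\{\exists W\equiv\exists M^-,\ \exists M\equiv\exists E,\ \exists E\equiv\exists E^-\}.$$
Let $\mathrm{wt}(x)$ count the $MW$-walks from $x$. Then $\#q=\sum_{(x,y)\in E}\mathrm{wt}(x)\mathrm{wt}(y)$, and in a model all these weights are positive.

It is NP-complete to decide whether a cubic graph has an independent set of size $\kappa$ [Garey and Johnson, 1979]. Orient its $m$ edges so that every vertex has an incoming and an outgoing edge. To do so, add a vertex adjacent to all others, follow an Euler tour, and delete that vertex. The ABox lists the oriented edges in $E$, and contains $W(\mathsf t_i,\mathsf b_1),W(\mathsf t_i,\mathsf b_2)$ for $1\le i\le\kappa$.

Take a model with finitely many matches. Choose an $M$-predecessor for each $\mathsf t_i$, and let $\kappa(x)$ be the number of times $x$ is chosen. Then $\mathrm{wt}(x)\ge2\kappa(x)$. For a vertex $x$, put $\delta(x)=\mathrm{wt}(x)-1$. We have $\delta(x)\ge\kappa(x)$, strictly if $\kappa(x)>1$. The edges of the graph contribute
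$$m+3\sum_x\delta(x)+\sum_{\text{edges }xy}\delta(x)\delta(y).$$

A chosen element $x$ that is not a vertex has an incoming and an outgoing $E$-edge outside the ABox. Charge $\mathrm{wt}(x)$ to one of each. Every edge contributes at least its total charge, since $\alpha\beta\ge\alpha+\beta$ for $\alpha,\beta\ge2$. So $x$ accounts for at least $4\kappa(x)$ further matches.

Hence $\#q\ge m+3\kappa$, and equality requires the chosen elements to be $\kappa$ distinct, pairwise non-adjacent vertices. Conversely, given such vertices, link them by $M$ to the $\mathsf t_i$, one each. Give every other vertex a fresh $MW$-walk. This model has $m+3\kappa$ matches. ∎

Proposition 1 of Calvanese et al. [2020a] states that counting is in P for connected linear CQs over $\textit{DL-Lite}_{pos}^{\mathcal H^-\mathcal N^-}$. By the reduction above, that statement fails unless P = NP. Its proof sketch assumes that anonymous elements can be merged optimally without creating new matches.

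### 4.2 Paths with Binary Numbers

**Proposition 3.** *There are a $\textit{DL-Lite}_{pos}^{\mathcal N^-}$ skeleton, an ABox and a path query for which $\mathrm{Count}_\ge$ is coNExpTime-hard with binary numbers.*

The proof passes from tilings to linear equations, then to a sum of path counts, and finally to a single path.

**From tilings to equations.** A *tiling system* has a finite set $\Theta$ of tiles, horizontal and vertical compatibility relations $V_1,V_2\subseteq\Theta^2$, and a tile $\theta_0$. A tiling of the $N\times N$ grid must respect $V_1,V_2$ and have $\theta_0$ in all four corners. For some fixed tiling system, deciding whether a tiling exists is NExpTime-complete, with $N$ in binary [Gottesman and Irani, 2009, Theorem 2.2].

A *balance system* has a finite set $U$ of *registers* and finitely many, but at least two, *equations*. An equation $e$ is a non-empty list of pairs $(i,u)\in\{0,1,2\}\times U$. An *instance* gives positive integers $n$, $\sigma_u$ and $\tau_e$. A *solution* consists of a set of $n$ *cells*, permutations $f_1,f_2$ of the cells, and a positive integer $u(x)$ for each register $u$ and cell $x$. With $f_0$ the identity, it must satisfy
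$$\sum_xu(x)=\sigma_u\quad\text{for all }u,\qquad \sum_{(i,u)\in e}u(f_ix)=\tau_e\quad\text{for all }e,x.$$

**Lemma 4.** *For each tiling system there is a balance system with the following property. For each $N\ge2$ it has an instance, with $n=4N^2$ and all numbers given by fixed polynomials in $N$, that is solvable iff the $N\times N$ grid has a tiling. In every solution, all cycles of $f_1$ have length $2N$.*

*Proof.* We first allow zero values, inequalities and negative coefficients. For $i\in\{1,2\}$ and $\theta\in\Theta$, use these registers:

| register | $r_i$ | $d_i$ | $t_i$ | $z_\theta$ |
|---|---|---|---|---|
| meaning | height | direction | turn | tile |
| total | $2N^2(N-1)$ | $2N^2$ | $4N$ | $N^2$ |

Impose the following at every cell $x$. A register without an argument is evaluated at $x$.

1. $r_i\le N-1$ and $d_i,t_i,z_\theta\le1$.
2. $r_i(f_ix)-r_i=d_i+d_i(f_ix)-1$ and $\pm(d_i(f_ix)-d_i)\le t_i$.
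3. $r_j(f_ix)=r_j$ and $d_j(f_ix)=d_j$, for $j\ne i$.
4. $\sum_\theta z_\theta\ge d_1+d_2-1$.
5. $z_\theta+z_{\theta'}(f_ix)+d_1+d_2+d_i(f_ix)\le4$, for $(\theta,\theta')\notin V_i$.
6. $z_{\theta_0}+\alpha_1+\alpha_2\ge d_1+d_2-1$, for each choice of $\alpha_i\in\{r_i,\,N-1-r_i\}$.

Consider a solution. Cut the cycles of $f_i$ wherever $d_i$ changes. By (2) there are at most $4N$ cuts. Along an uncut step, $r_i$ rises by 1 if $d_i=1$ and falls by 1 otherwise. So every cycle is cut, and every piece has at most $N$ cells.

There are $4N^2$ cells, so every piece has exactly $N$. Thus $r_i$ alternately runs up and down through $0,\dots,N-1$. Put $\xi_i=r_i$ if $d_i=1$, and $\xi_i=2N-1-r_i$ otherwise. Then $f_i$ increments $\xi_i$ modulo $2N$, and by (3) it preserves the other coordinate. Hence $(\xi_1,\xi_2)$ maps the cells onto $\mathbb Z_{2N}^2$, and by cardinality it is a bijection. This proves the claim about cycles.

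The cells with $d_1=d_2=1$ form an $N\times N$ grid. At each of them choose a tile with $z_\theta=1$, taking $\theta_0$ at the corners. This is possible by (4) and (6), and is a tiling by (5).

Conversely, given a tiling, take the cells $\mathbb Z_{2N}^2$ with $f_i,r_i,d_i$ as above. Set $t_i=1$ exactly where $d_i(f_ix)\ne d_i(x)$. On the grid, let the $z_\theta$ describe the tiling. Constraints (4)–(6) do not restrict $z_\theta$ on the other $3N^2$ cells, so use these to bring each total to $N^2$.

It remains to reach the required form.

- Turn each inequality into an equation with a new slack register. Summing over all cells determines its total, since the $f_i$ are permutations. These totals are non-negative. This is immediate for (1), and for (2), (4), (5), (6) they are $4N$, $|\Theta|N^2$, $8N^2$ and $N^2+n(N-1)$.
- For each original register $u$, add $\bar u$ with the equation $u+\bar u=N$ and total $nN-\sigma_u$. Replace $-u$ by $\bar u-N$, and express larger coefficients by repetition.
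- Add 1 to every register value, adjusting totals and right-hand sides.

All totals are now positive. So are the $\tau_e$, because the totals in each equation sum to $n\tau_e$. ∎

**From equations to a sum of paths.** Given an instance, let $\mathcal K_0$ have the ABox $\{O(\mathsf o)\}$ and, for $i\in\{1,2\}$ and $u\in U$, the axioms
$$\mathsf{Cell}\equiv\exists H_i\equiv\exists H_i^-\equiv\exists D_u,$$
$$O\sqsubseteq{\ge_n}S,\quad \exists S^-\sqsubseteq\mathsf{Cell},\qquad O\sqsubseteq{\ge_{\sigma_u}}S_u,\quad\exists S_u^-\sqsubseteq\exists D_u^-.$$
The number of $D_u$-successors of a cell will be its value of $u$.

Put $\pi_{0,u}=D_u$ and $\pi_{i,u}=H_iD_u$. Let $p_1,\dots,p_m$ list, with repetitions:

- the words $P$ and $P^-$, for each role name $P$ of $\mathcal K_0$;
- the words $\pi_{i,u}^-\pi_{j,v}$, for each equation and each ordered pair of its entries $(i,u),(j,v)$, including an entry paired with itself.

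Whenever $R$ is followed by $R'$ in one of these words, the TBox entails $\exists R^-\sqsubseteq\mathsf{Cell}\sqsubseteq\exists R'$. So in a model, *a $p_j$-walk can always be completed once its first step is taken*. Define
$$w=\sum_e\tau_e^2,\qquad F(\mathcal I)=w\,|\mathsf{Cell}^{\mathcal I}|+\sum_j\#p_j(\mathcal I),$$
$$k_0=6n+4\sum_u\sigma_u+2\sum_e\tau_e\sum_{(i,u)\in e}\sigma_u .$$

**Lemma 5.** *Every model of $\mathcal K_0$ has $F\ge k_0$. Equality is attained iff the instance is solvable. In any model that attains it, the cells, the roles $H_1,H_2$ and the $D_u$-degrees form a solution.*

*Proof.* Assume $F$ is finite. For a cell $x$, let $\lambda_e(x)$ be the number of $\pi_{i,u}$-walks from $x$, summed over $(i,u)\in e$. The words listed for $e$ have $\sum_x\lambda_e(x)^2$ matches in total. Therefore
$$F=2\sum_P|P|+\sum_e\sum_x(\lambda_e(x)-\tau_e)^2+2\sum_e\tau_e\sum_x\lambda_e(x).$$
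The axioms give $|S|\ge n$, $|H_i|\ge|\mathsf{Cell}|\ge n$ and $|S_u|,|D_u|\ge\sigma_u$. Every cell has an $H_i$-predecessor, so $\sum_x\lambda_e(x)\ge\sum_{(i,u)\in e}|D_u|$. Hence $F\ge k_0$.

Equality forces $|H_i|=|\mathsf{Cell}|=n$, so each $H_i$ is a permutation of the cells. It also forces $|D_u|=\sigma_u$ and $\lambda_e(x)=\tau_e$. This is a solution.

Conversely, from a solution, interpret $H_i$ as $f_i$ and give each cell $x$ its own $u(x)$ fresh $D_u$-successors. Link $\mathsf o$ by $S$ to the cells and by $S_u$ to these successors. All inequalities are then tight. ∎

**From a sum to one path.** Concatenating the $p_j$ need not add their counts, since a model could pass a single match through several of them. We prevent this by routing all matches through two named *hubs* $\mathsf a,\mathsf b$. With new roles, let
$$q=X\,L_0\,(E_1\,p_1\,L_1)\cdots(E_m\,p_m\,L_m)\,Z.$$
We call the occurrence of $p_j$ *block $j$*. Put $\Omega=(n+2)k_0+1$ and $k=3\Omega+k_0$.

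The KB $\mathcal K$ extends $\mathcal K_0$ with the axioms
$$\mathsf{Cell}\sqsubseteq{\ge_w}X^-,\qquad G\sqsubseteq{\ge_\Omega}X^-,\tag{$*$}$$
$$\exists X^-\sqsubseteq\exists L_0,\qquad \exists L_0^-\sqsubseteq G,\qquad G\sqsubseteq\exists Z,\qquad O'\sqsubseteq{\ge_\Omega}Z.$$
For each $j\ge1$, where $p_j$ begins with $R$ and ends with $R'$, it also has
$$G\equiv\exists E_j,\qquad\exists E_j^-\equiv\exists R,\qquad\exists R'^-\sqsubseteq\exists L_j,\qquad\exists L_j^-\sqsubseteq G.$$
The ABox puts both hubs in $G$. It gives each hub a loop for every role name of $\mathcal K_0$, for $Z$, and for $E_j,L_j$ with $j\ge1$. It further contains
$$O'(\mathsf a),\quad X(\mathsf c,\mathsf c),\quad L_0(\mathsf c,\mathsf a),\quad L_0(\mathsf a,\mathsf b),\quad L_0(\mathsf b,\mathsf b).$$

**Lemma 6.** *Every model of $\mathcal K$ has at least $k$ matches of $q$. Equality is attained iff the instance is solvable. In any model that attains it, $G=\{\mathsf a,\mathsf b\}$, and deleting the hubs leaves a model of $\mathcal K_0$ with $F=k_0$.*

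*Proof.* Let $\mathcal I$ be a model with at most $k$ matches. Select $\Omega$ $X$-predecessors of each hub and $\Omega$ $Z$-successors of $\mathsf a$. They yield $3\Omega$ *base matches*, of the forms
$$(x,\mathsf a,\mathsf b,\dots,\mathsf b),\qquad(x,\mathsf b,\mathsf b,\dots,\mathsf b),\qquad(\mathsf c,\mathsf c,\mathsf a,\dots,\mathsf a,z).$$
So there are fewer than $\Omega$ other matches.

The axioms, and the completion property of the $p_j$, ensure that every walk along a non-empty prefix of $q$ extends to a match.

*Step 1: $G=\{\mathsf a,\mathsf b\}$.* A second $X$-predecessor of $\mathsf c$ would give $\Omega$ other matches through $\mathsf a$. Since $w,\Omega\ge2$, it follows that $\mathsf c$ is in neither $\mathsf{Cell}$ nor $G$. Any element of $G$ outside $\{\mathsf a,\mathsf b,\mathsf c\}$ would be the second element of $\Omega$ matches, none of them a base match.

*Step 2: no role of $\mathcal K_0$ joins a hub to a different element.* Each such role $R$, inverse or not, is some $p_j$.

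Suppose $R(\mathsf b,y)$ with $y\ne\mathsf b$. Follow any of the $2\Omega$ base matches through $\mathsf b$ up to block $j$, take this edge, and complete the walk. This gives $2\Omega$ other matches.

Suppose $R(y,\mathsf a)$ with $y\ne\mathsf a$. Then $y$ has an $E_j$-predecessor, which is a hub by Step 1. Follow a base match to that hub, go to $y$ and then to $\mathsf a$, and stay at $\mathsf a$ until the last step. This gives $\Omega$ other matches. Both cases are impossible.

*Step 3: counting.* By Step 2, deleting the hubs leaves a model $\mathcal I_0$ of $\mathcal K_0$. Each cell of $\mathcal I_0$ is the second element of at least $w$ matches, and is none of $\mathsf a,\mathsf b,\mathsf c$.

Each $p_j$-walk in $\mathcal I_0$ has an $E_j$-edge entering its start and an $L_j$-edge leaving its end. The other ends of these edges are hubs. Extend the walk on the left by a prefix of a base match, and on the right by loops. The resulting match has its second element in $\{\mathsf a,\mathsf b,\mathsf c\}$, and block $j$ is its only block outside the hubs.

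All these matches differ from each other and from the base matches. By Lemma 5,
$$\#q(\mathcal I)\ge3\Omega+F(\mathcal I_0)\ge k.$$
So $\#q(\mathcal I)=k$ and $F(\mathcal I_0)=k_0$, and the instance is solvable.

*Converse.* Take a model $\mathcal I_0$ of $\mathcal K_0$ with $F=k_0$, not containing $\mathsf a,\mathsf b,\mathsf c$. Add the new assertions, put the hubs in $\mathsf{Cell}$, and then add:

- $\Omega$ fresh $X$-predecessors for each hub (note that $\Omega>k_0\ge w$);
- $\Omega-1$ fresh $Z$-successors for $\mathsf a$;
- $w$ fresh $X$-predecessors and an $L_0$-edge to $\mathsf b$, for each cell of $\mathcal I_0$;
- $E_j(\mathsf a,x)$ for each $x\in(\exists R)^{\mathcal I_0}$ and $L_j(y,\mathsf b)$ for each $y\in(\exists R'^-)^{\mathcal I_0}$, where $p_j$ begins with $R$ and ends with $R'$.

This is a model of $\mathcal K$. A match that is at $\mathsf b$ after some $L_j$ stays there. There are $2\Omega+w|\mathsf{Cell}^{\mathcal I_0}|$ matches at $\mathsf b$ after $L_0$. All others begin with $(\mathsf c,\mathsf c,\mathsf a)$. Of these, $\Omega$ stay at $\mathsf a$ until the last step, and $\#p_j(\mathcal I_0)$ cross to $\mathsf b$ in block $j$. The total is $3\Omega+F(\mathcal I_0)=k$. ∎

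*Proof of Proposition 3.* Apply Lemmas 4 and 6 to the tiling system of Gottesman and Irani. The query, skeleton and ABox do not depend on $N$. The numbers are fixed polynomials in $N$, so they are computable in time polynomial in $\log N$. There is no tiling iff $\mathsf{certCard}(q,\mathcal K)\ge k+1$. ∎

Call a statistic *individual* if its left-hand side is a concept name that occurs on no right-hand side. It then amounts to statements about named individuals. Only the axioms $(*)$ are statistics of another kind, and two more query atoms remove the need for them.

**Corollary 7.** *With binary numbers, $\mathrm{Count}_\ge$ is coNExpTime-hard for $\textit{DL-Lite}_{pos}^{\mathcal N^-}$ and acyclic, linear, disconnected CQs, even if all axioms with a number above 1 are individual statistics.*

*Proof.* Replace $(*)$ by $O''\sqsubseteq{\ge_\Omega}X^-$, and assert $O''$ of both hubs. Add atoms $G(y),\mathsf{Cell}(y')$ with fresh variables to $q$. The count becomes $|G|\cdot|\mathsf{Cell}|\cdot\#q$. Since $n\ge16$,
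$$k':=2(n+2)(3\Omega+k_0-wn)<(6n+14)\Omega<8n\Omega .$$
Every model has $|G|\ge2$, $|\mathsf{Cell}|\ge n$ and $\#q\ge3\Omega$. So a count of at most $k'$ forces $|G|=2$ and $\#q<4\Omega$.

Step 2 now applies, and gives $|\mathsf{Cell}|\ge n+2$. Equality holds because $6(n+3)\Omega>k'$. Counting the $p_j$-walks as in Step 3 yields $\#q\ge3\Omega+F(\mathcal I_0)-wn$. Hence the count is $k'$ and the instance is solvable. For the converse, take the model of Lemma 6 without the $X$-edges into cells of $\mathcal I_0$. ∎

### 4.3 Cyclic Queries

A cycle in the query can compare the sets of successors of two elements. An element that occurs in no match can therefore store a whole machine configuration, without adding to the count.

**Proposition 8.** *For $\textit{DL-Lite}_{pos}^{\mathcal N^-}$ and linear, disconnected CQs, $\mathrm{Count}_\ge$ is ExpTime-hard with unary numbers and 2ExpTime-hard with binary numbers.*

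*Proof.* Alternating polynomial and exponential space equal ExpTime and 2ExpTime [Chandra et al., 1981]. Fix an alternating machine for a complete problem. Assume that all computations halt, each non-halting configuration has two successors, and the initial state is universal. Use a circular tape with $2s$ positions, where $s\ge3$ exceeds the input length and the space bound.

*Rows.* Write a configuration as a word whose head symbol includes the state and a choice in $\{1,2\}$. Exclude rejecting states from the alphabet. For $\ell\in\{1,2\}$, an *$\ell$-child* of a configuration is:

- its $\ell$-th successor, if it is universal;
- the successor named by its choice, if it is existential;
- the configuration itself, if it is accepting.

The child's own choice is arbitrary. The machine accepts iff the infinite binary tree can be labelled in this way, with the initial configuration (and choice 1) at the root.

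Replace each symbol by the window of three symbols centred on it, and call the result a *row*. Number the windows $0,\dots,g-1$, with 0 the blank window. Let $\mathsf{Hor}$ contain the pairs of windows that overlap correctly. Let $\mathsf{Ver}_\ell$ contain $(\gamma,\gamma')$ if the middle symbol of $\gamma'$ may appear in an $\ell$-child where the parent has window $\gamma$. These fixed relations characterize the rows of $\ell$-children, and all contain $(0,0)$. The initial row is $\gamma_0\cdots\gamma_{t-1}$ followed by zeros, with $t$ linear in the input length.

*The KB.* Take $\mathcal K,q,k$ from Lemmas 4 and 6, for $N=gs$ and a single tile compatible with itself. The instance is solvable. Write $H$ for $H_1$. With new symbols, add for all $\gamma$ and $\ell$:
$$O\sqsubseteq{\ge_{n/g+2}}T_\gamma,\qquad\exists T_\gamma^-\sqsubseteq A_\gamma,\qquad A_\gamma\sqsubseteq\mathsf{Cell},$$
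$$\mathsf{Root}\sqsubseteq\mathsf{Conf},\qquad\mathsf{Conf}\sqsubseteq\exists C_\ell,\qquad\exists C_\ell^-\sqsubseteq\mathsf{Conf},$$
$$\mathsf{Conf}\sqsubseteq{\ge_{n/g}}P,\qquad\mathsf{Dummy}\sqsubseteq{\ge_{n/g+2}}P,\qquad\exists P^-\sqsubseteq\mathsf{Cell}.$$
Add the following assertions:

- $A_\gamma(\mathsf a)$ and $A_\gamma(\mathsf b)$ for all $\gamma$;
- $\mathsf{Dummy}(\mathsf d)$, $\mathsf{Root}(\mathsf d)$, $C_1(\mathsf d,\mathsf d)$, $C_2(\mathsf d,\mathsf d)$, $P(\mathsf d,\mathsf a)$ and $P(\mathsf d,\mathsf b)$;
- an $H$-chain $\mathsf v_0,\dots,\mathsf v_{gt-1}$, with $A_{j\bmod g}(\mathsf v_j)$;
- $\mathsf{Root}(\mathsf r)$, and $P(\mathsf r,\mathsf v_{gi+\gamma_i})$ for $i<t$.

*The query.* Let $H^j(y,z)$ denote an $H$-path of length $j$. It runs backwards if $j<0$, and identifies $y$ and $z$ if $j=0$. Conjoin the following *tests* to $q$, on disjoint variables.

- (a) $A_\gamma(y),A_{\gamma'}(y)$, for $\gamma\ne\gamma'$.
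- (b) $A_\gamma(y),H(y,z),A_{\gamma'}(z)$, for $\gamma'\not\equiv\gamma+1\pmod g$.
- (c) $P(x,y),G(y)$.
- (d) $A_\gamma(y),P(x,y),P(x,z),H^{\gamma'-\gamma}(y,z)$, for $\gamma<\gamma'$.
- (e) $A_\gamma(y),P(x,y),P(x,z),H^{g+\gamma'-\gamma}(y,z)$, for $(\gamma,\gamma')\notin\mathsf{Hor}$.
- (f) $A_\gamma(y),P(x,y),C_\ell(x,x'),P(x',z),H^{\gamma'-\gamma}(y,z)$, for $(\gamma,\gamma')\notin\mathsf{Ver}_\ell$.
- (g) $\mathsf{Root}(x),P(x,y),A_\gamma(y)$, for $\gamma\ne0$.

The Gaifman graph of each test is a path or a cycle. Each test has two *expected* matches, which send $x,x'$ to $\mathsf d$ and all other variables to one hub. Test (g) has a further expected match $(\mathsf r,\mathsf v_{gi+\gamma_i})$ for each $i$ with $\gamma_i=\gamma$.

Let $k^*$ be $k$ times the product of the numbers of expected matches. Every model has at least $k^*$ matches of the full query. Equality holds iff $\#q=k$ and no test has an unexpected match.

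*Equality implies acceptance.* By Lemmas 4–6, there are $n$ cells besides the hubs, arranged in $H$-cycles of length $2gs$. Each $A_\gamma$ contains at least $n/g$ of them, so by (a) the $A_\gamma$ partition them. By (b), each cycle consists of $2s$ segments labelled $0,\dots,g-1$.

Every element of $\mathsf{Conf}$ has at least $n/g$ $P$-successors among these cells. This follows from (c), or for $\mathsf d$ from its own axiom. By (d), it has exactly one in each segment. On the cycle through $\mathsf v_0$, it therefore spells a circular word of $2s$ windows. Tests (e) and (f) enforce $\mathsf{Hor}$ and $\mathsf{Ver}_\ell$, and by (g) the element $\mathsf r$ spells the initial row. Following $C_1,C_2$ from $\mathsf r$ gives the required tree.

*Acceptance implies equality.* Start from the model built in Lemma 6. Label the cells of each cycle periodically, and name $gt$ consecutive cells $\mathsf v_0,\dots,\mathsf v_{gt-1}$, starting at label 0. Add the assertions, and link $\mathsf o$ by $T_\gamma$ to all of $A_\gamma$. Add the labelled tree, with root $\mathsf r$, as the $\mathsf{Conf}$ elements besides $\mathsf d$. Each tree node spells its row on the cycle through $\mathsf v_0$ and zeros on the other cycles, and $\mathsf d$ spells zeros everywhere. This is a model with $\#q=k$ and no unexpected match.

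The skeleton and query depend only on the machine. The ABox has polynomial size, and all numbers are polynomial in $s$. Both complexity classes are closed under complement, so both claims follow. ∎

## 5 Rewritability and Non-rewritability

A *parametric rewriting* is a query over the ABox that returns $\mathsf{certCard}$ on satisfiable KBs, depends only on $q$ and the skeleton, and reads the numbers as parameters. The KBs of Section 4 are all satisfiable, so the time hierarchy theorem gives an unconditional limit.

**Corollary 9.** *Over $\textit{DL-Lite}_{pos}^{\mathcal N^-}$, some path query and skeleton have no parametric rewriting that can be evaluated in time polynomial in the ABox and the bit length of the numbers. For some linear CQ and skeleton, even time polynomial in the ABox and the values of the numbers does not suffice.*

Rooted queries behave differently, because their count is minimized on forests.

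### 5.1 Forest Models

A *forest* interpretation has arbitrary edges between individuals, and a finitely branching tree of anonymous elements below each individual. Within a tree, edges join only parent and child.

Call a homomorphism *locally injective* if it is injective on the $R$-successors of $x$, for every element $x$ and role $R$. It sends distinct matches of a rooted CQ to distinct matches, by induction on the distance of a variable from a constant.

Let $q$ be rooted, $V$ a non-empty connected set of its variables, and $c$ a child of $v$. Let $\mu_c(V)$ count the maps from $V$ into the subtree at $c$ that satisfy all atoms meeting $V$, when every other term is sent to $v$. Put $m_v(V)=\sum_c\mu_c(V)$, summing over the children of $v$. Then
$$\mu_c(V)=\sum_{Y\subseteq V}\ \prod_{V'}m_c(V'),\qquad\qquad\#q=\sum_\varphi\ \prod_{V'}m_{a(\varphi,V')}(V').\tag{$\dagger$}$$

In the first formula, $Y$ is the set of variables sent to $c$, and $V'$ ranges over the components of $V\setminus Y$. We admit $Y$ if no $V'$ is adjacent to a term outside $V$, and the atoms that meet $Y$ but no $V'$ hold. This depends only on $\varepsilon(v,c)$ and the concept names of $c$.

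In the second, $\varphi$ ranges over the partial maps from variables to individuals that satisfy the atoms they make ground. The $V'$ are the components of the remaining variables. All terms adjacent to $V'$ must have the same value, which is $a(\varphi,V')$.

Both formulas hold because each component $V'$ must lie in the subtree of one child, and different components are mapped independently.

### 5.2 Rooted Queries

**Proposition 10.** *Rooted CQs over $\textit{DL-Lite}_{core}^{\mathcal H^-\mathcal N^-}$ have parametric rewritings in first-order logic with summation and arithmetic. For them, $\mathrm{Count}_\ge$ is in $\mathrm{TC}^0$, even with binary numbers.*

*Proof.* Replacing every element by $\nu$ copies turns a model for the numbers 1 into a model for the given numbers. So satisfiability, and the basic concepts and roles entailed for individuals, do not depend on the numbers. They are first-order definable over the ABox [Calvanese et al., 2007].

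Assume $\mathcal K$ is satisfiable, and start from its entailed assertions. Let $n_R(x)$ be the largest $n$ such that $B\sqsubseteq{\ge_n}R$ is an axiom and $B$ is entailed for $x$, or 0 if there is none. If $x$ has $j<n_R(x)$ $R$-successors, give it $n_R(x)-j$ new children, joined to it by $R$ alone. The concepts entailed for such a child are the consequences of $\exists R^-$. Continue with the children. By $\mathcal H^-$, the new edges violate no role inclusion, so the result is a forest model.

It maps locally injectively into every model. Indeed, the old $R$-successors of $x$ are individuals, or the parent of $x$, so they have $j$ distinct images. The image of $x$ has at least $n_R(x)-j$ further $R$-successors, which receive the children. Hence this forest attains $\mathsf{certCard}$.

All children created for $R$ have isomorphic subtrees, and so a common value $\mu_R(V)$. Only $h$ levels matter. By $(\dagger)$, $\mu_R(V)$ is a fixed expression in the parameters, built with $+$, $-$, $\times$ and $\max$. For an individual $a$ with $j_R(a)$ entailed named $R$-successors,
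$$m_a(V)=\sum_R\max(0,\,n_R(a)-j_R(a))\cdot\mu_R(V).$$
Substituting in $(\dagger)$ gives the rewriting. It nests comparison, subtraction, multiplication and iterated addition to constant depth, and these operations are in $\mathrm{TC}^0$ [Vollmer, 1999]. ∎

**Proposition 11.** *For rooted CQs and $\textit{DL-Lite}_{core}^{\mathcal{HN}^-}$, $\mathrm{Count}_\ge$ is in coNP with binary numbers. It is coNP-hard for a fixed $\textit{DL-Lite}_{pos}^{\mathcal H}$ TBox and a rooted, connected, acyclic, linear CQ.*

*Proof.* Membership is proved in Appendix A.2. For hardness we adapt the covering idea used for atomic queries by Bienvenu et al. [2021]. Take the query $U(\mathsf o,x),P(x,y)$ and the axioms
$$\mathsf{Edge}\sqsubseteq\exists R,\qquad R\sqsubseteq P,\qquad\exists R^-\sqsubseteq\exists P.$$
Given a graph with $m$ edges, assert $U(\mathsf o,x)$ for each vertex or edge $x$. For each edge $e=uv$, assert $\mathsf{Edge}(e),P(e,u),P(e,v)$. The ABox has $2m$ matches.

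In a model, if an $R$-successor of $e$ is an endpoint $v$, there is a further match with $x=v$. Otherwise there is one with $x=e$, and we pick either endpoint. This yields a vertex cover no larger than the number of further matches.

Conversely, given a cover, link each edge by $R$ to an endpoint in the cover, and give each cover vertex one fresh $P$-successor. So $\mathsf{certCard}$ is $2m$ plus the minimum size of a vertex cover. ∎

## 6 Conclusion and Perspectives

| Queries | Role inclusions | Fixed numbers | Unary numbers | Binary numbers |
|---|---|---|---|---|
| rooted | none or $\mathcal H^-$ | in $\mathrm{TC}^0$ | in $\mathrm{TC}^0$ | in $\mathrm{TC}^0$ |
| rooted | $\mathcal H$ | coNP-c | coNP-c | coNP-c |
| paths, or all acyclic | any | coNP-c | coNP-c | coNExpTime-c |
| linear, or all | any | coNP-c (known) | ExpTime-c | 2ExpTime-c |

*Table 1: $\mathrm{Count}_\ge$ for a fixed query and skeleton, with at-least restrictions, with or without disjointness. The suffix "-c" means complete.*

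Table 1 collects the results. Once statistics are data, the single coNP bound splits into several levels. Rootedness keeps the complexity independent of the numbers. Being connected, acyclic and linear does not.

Our ExpTime and 2ExpTime lower bounds use disconnected queries. For connected cyclic queries we only place the problem between coNP and ExpTime with unary numbers, and between coNExpTime and 2ExpTime with binary numbers. The path of Proposition 3 is long, and we do not know how short a coNExpTime-hard path can be. It is also open whether Corollary 7 holds for a connected query.

## A Proofs

We decide the complement of $\mathrm{Count}_\ge$: is there a model with fewer than $k$ matches? Predicates outside $\mathcal T$ and $q$ are ignored, so the signature is fixed. Let $\mathsf{Ind}$ be the set of individuals in $\mathcal A$ or $q$, which we may assume non-empty.

### A.1 Proposition 1

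For each role $R$, add $\exists R\sqsubseteq A_R$ with $A_R$ fresh. Replace $\exists R$ by $A_R$ on all other left-hand sides and in disjointness axioms. This preserves $\mathsf{certCard}$. Each axiom is now a *demand* $A\sqsubseteq{\ge_n}R$, or is *local*: it constrains only the labels of one element, or of one edge and its ends.

**Weak models.** Let $D\supseteq\mathsf{Ind}$ be finite, and call the other elements *outer*. A demand $A\sqsubseteq{\ge_n}R$ is *weakly met* at $x\in A$ if $x$ has $n$ $R$-successors in $D$, or has an outer $R$-successor. A *weak model* satisfies the ABox and the local axioms, and weakly meets all demands. An interpretation is *clean* if all matches lie in $D$.

Replacing each outer element by $\nu$ copies, with all edges copied, turns a weak model into a model. The projection back is a homomorphism, so a clean weak model gains no matches. Conversely, a model with fewer than $k$ matches is a clean weak model, where $D$ consists of $\mathsf{Ind}$ and the elements in matches. We therefore look for a clean weak model with fewer than $k$ matches and
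$$|D|\le|\mathsf{Ind}|+hk.$$

This bound is exponential in the input. With unary numbers it can be made polynomial. Take any model and $D=\mathsf{Ind}$, and merge the outer elements that have the same concept names. This is a weak model, and copying turns it into a model of size $|\mathsf{Ind}|+O(\nu)$. So $k$ can be capped at $(|\mathsf{Ind}|+O(\nu))^h+1$.

It suffices to give a nondeterministic algorithm polynomial in the bound on $|D|$ for acyclic queries, and a deterministic one exponential in that bound for all queries.

Let $\mathcal I$ be a clean model. Both constructions below keep $\mathcal I$ on $D$ and create new outer nodes. Each new node $v$ has an outer *origin* $o(v)$ in $\mathcal I$, and copies its concept names and its edges to and from $D$. Elements of $D$ are their own origins. For each $d\in D$ and role $R$ such that $d$ has an outer $R$-successor, we create a *starting node* whose origin is such a successor.

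**Acyclic queries.** The *type* of an element $e$ of $\mathcal I$ consists of its concept names, and of all pairs $(q',z)$ such that $q'\subseteq q$ has a match sending $z$ to $e$. There are constantly many types.

Give the starting nodes level 0. For each type $t$ of an outer element, each role $R$ and each level $i\in\mathbb Z_3$, create a node $(t,R,i)$ with an origin of type $t$. Now let $v$ be a new node of level $i$. For each $R$ such that $o(v)$ has an outer $R$-successor, choose one, $e'$, of type $t$ say. Join $v$ to $(t,R,i+1)$ by the roles $\varepsilon(o(v),e')$.

The result $\mathcal J$ has size $O(|D|)$ and weakly meets all demands. The role and level components ensure that no pair is joined twice. So for any adjacent $v,v'$ in $\mathcal J$, there are $e,e'$ in $\mathcal I$ with the types of $o(v),o(v')$ and with $\varepsilon(e,e')=\varepsilon(v,v')$. In particular, the local axioms hold.

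We claim that if a connected $q'\subseteq q$ matches in $\mathcal J$ with $z\mapsto v$, then it matches in $\mathcal I$ with $z\mapsto o(v)$. We use induction on the number of variables. Atoms whose only variable is $z$ hold at $o(v)$, since $q$ has no loops.

The remaining non-ground atoms split into branches, one for each neighbour $z'$ of $z$. Let $z'\mapsto v'$, and take $e,e'$ as above. By induction, the part of the branch beyond $z$ matches at $o(v')$, and hence at $e'$. So the whole branch matches at $e$, and hence at $o(v)$. The branches share only the variable $z$, which proves the claim.

Applying the claim to each component of $q$, a match in $\mathcal J$ that uses an outer node would give such a match in $\mathcal I$. So $\mathcal J$ is clean and has the same matches as $\mathcal I$. It can be guessed and checked in time polynomial in $|D|$.

**Arbitrary queries.** Grow a tree from each starting node. For each $R$ such that $o(v)$ has an outer $R$-successor, choose one, $e'$, and give $v$ a child with origin $e'$, joined by $\varepsilon(o(v),e')$. The result $\mathcal F$ is a weak model. It is clean, because $o$ is a homomorphism that sends outer nodes to outer elements.

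Fix an interpretation on $D$. A *patch* extends it by one tree of outer nodes, of height at most $h$, with at most one child per node and role. Tree nodes may have edges with $D$, but among themselves only between parent and child. A patch must satisfy the local axioms and weakly meet the demands of its root. There are $2^{O(|D|)}$ patches. A set of patches is *coherent* if, in each member, the subtree at each child of the root is a member truncated to height $h-1$.

The *profile* of a patch is a set of pairs $(V,\varphi)$. Here $V$ is a non-empty set of variables, and $\varphi$ maps the variables outside $V$ that are adjacent to $V$ into $D$. The pair is in the profile if some map from $V$ to the tree nodes, together with $\varphi$, satisfies all atoms meeting $V$. There are only $|D|^{O(1)}$ possible pairs.

The algorithm tries each interpretation on $D$ that satisfies the ABox and local axioms and has fewer than $k$ matches. For each, it tries every set $\Pi$ of pairs. By repeated deletion, it computes the largest coherent set of patches whose profiles are contained in $\Pi$. Let $\mathcal J_\Pi$ be their union, disjoint outside $D$. The algorithm accepts if $\mathcal J_\Pi$ is clean and weakly meets the demands at $D$. This takes time $2^{|D|^{O(1)}}$.

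*Soundness.* By coherence, each tree of $\mathcal J_\Pi$ extends level by level to a tree in which every node heads a patch of the set. This gives a weak model. Suppose a match uses outer nodes. These split into groups connected by tree edges. Each group has at most $h$ nodes, so it lies in the patch at its top node. Moving each group to the copy of that patch in $\mathcal J_\Pi$ gives a match that contradicts cleanness.

*Completeness.* Let $\Pi$ be the union of the profiles of the patches in $\mathcal F$. These patches are coherent, so they occur in $\mathcal J_\Pi$, and the demands at $D$ are weakly met. Suppose a match in $\mathcal J_\Pi$ uses outer nodes. For each tree it uses, the variables sent into that tree determine a pair in $\Pi$. That pair is realized by outer nodes of $\mathcal F$. No atom joins two trees, so these realizations combine into a match in $\mathcal F$ that leaves $D$. This is a contradiction. ∎

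### A.2 Membership in Proposition 11

We use the following theorem [Eisenbrand and Shmonin, 2006]. If a vector is a non-negative integer combination of a finite set of vectors in $\mathbb Z^d$, with entries at most $M$ in absolute value, then it is such a combination of at most $2d\log_2(4dM)$ of them.

**Unravelling.** Given a model $\mathcal I$, keep its restriction to $\mathsf{Ind}$ and grow a forest. Each node has an origin in $\mathcal I$, whose concept names it copies. The *old neighbours* of an individual are all individuals, and the only old neighbour of any other node is its parent.

At a node with origin $e$, choose $O(\nu)$ neighbours of $e$ that are not origins of old neighbours. Choose them so that, together with those origins, they include for each role $R$ either $\nu$ of the $R$-successors of $e$ or all of them. Create one child for each chosen $e'$, joined by $\varepsilon(e,e')$. The forest is a model, and the origin map is locally injective. So it has no more matches than $\mathcal I$.

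**Compression.** To a child $c$ of $v$, assign the vector of all $\mu_c(V)$, followed by one bit per role that records $\varepsilon(v,c)$. Its dimension is constant, and its entries are polynomial in $\nu$. By the theorem, we can replace the child subtrees of $v$ by copies of $O(1+\log\nu)$ of them, without changing the sum of the vectors.

This preserves all role degrees of $v$, so we still have a model, and $v$ still has $O(\nu)$ children. It preserves all $m_v(V)$, so by $(\dagger)$ the count is unchanged. Do this from the top down through depth $h$, treating copies alike. The levels up to $h+1$ then have a description of polynomial size, with multiplicities in binary.

**Verification.** Guess this description, together with the set of basic concepts of each node at depth $h+1$. Check the ABox, the role inclusions, and all axioms at depths up to $h$. For each node at depth $h+1$, check that its set contains $\exists R$ for each role $R$ leading to its parent, and that the set is realized in some model of $\mathcal T$. By the copying argument in Proposition 10, the last condition depends only on the skeleton.

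Attaching a private copy of such a model at each of these nodes yields a model of $\mathcal K$. Matches of a rooted query stay within depth $h$, so $(\dagger)$ computes their number from the description in polynomial time. Accept if it is below $k$. ∎
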